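\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Sharp Rank Threshold for Identifiable Penalties in Minimum-Volume NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum-volume nonnegative matrix factorization (NMF) is proved to identify the sources with the penalty $\logdet(W^TW)$. In practice, it is run with $\logdet(W^TW+\delta I)$, which can also compare rank-deficient dictionaries. We determine down to which rank a single penalty can do both. We consider noiseless mixtures of a known number $K$ of sources, with a normalized full-rank dictionary and activations satisfying the expanded sufficiently scattered condition with parameter $1<p<\sqrt{K-1}$. We prove that a continuous dictionary penalty that identifies all such mixtures is constant on the dictionaries of nonnegative rank at most $\lceil p^2\rceil$. This threshold is sharp for every such $K$ and $p$: we construct identifiable Lipschitz penalties that order the simplices with $\lceil p^2\rceil+1$ vertices by volume. The construction rests on an extension, to volumes of lower order, of the determinant inequality behind minimum-volume NMF. We also treat Lipschitz penalties that only have to identify dictionaries whose smallest singular value is at least $s$. As $s\to0$ in fixed dimensions, the logdet penalty with $\delta$ of order $s^2$ achieves, up to a constant factor, the best possible contrast between hulls with at most $\lceil p^2\rceil$ vertices, relative to its Lipschitz constant.
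\end{abstract}

\begin{IEEEkeywords}
nonnegative matrix factorization, minimum-volume regularization, identifiability, rank deficiency, lower bounds, optimal design
\end{IEEEkeywords}

\section{Introduction}

NMF separates a single-channel recording by writing its amplitude spectrogram $V\in\R_+^{F\times N}$ as a product $WH$. The $K$ columns of the dictionary $W$ are the spectra of the sources, and the rows of $H$ are their activations. Many factorizations may fit the same spectrogram, so a penalty is needed to choose among them. Leplat, Gillis and Ang~\cite{LGA} proposed the model
\begin{equation}\label{eq:model}
\min_{W\in\cW,\;H\ge0}\;D_\beta(V|WH)+\lambda R(W),
\end{equation}
where $D_\beta$ is a $\beta$-divergence, $\lambda>0$, $R$ measures the size of the dictionary, and
\[
\cW=\{W\in\R_+^{F\times K}\;|\;W^Te=e\}.
\]
They proved identifiability of exact factorizations for $R(W)=\logdet(W^TW)$. Their algorithm uses a different function,
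\begin{equation}\label{eq:logdet}
R_\delta(W)=\logdet(W^TW+\delta I),\qquad\delta>0.
\end{equation}
The shift keeps the penalty finite and bounds a condition number in the updates. It also lets the model prefer the smaller of two rank-deficient dictionaries, which the determinant cannot do~\cite[Sec.~II-A]{LGA}, \cite{LAG}. In this paper, we ask whether this last property is compatible with identifiability, for $R_\delta$ or for any other penalty.

\subsection{Mixing and scattering assumptions}

Throughout, $F\ge K\ge3$. We write $e$ for the all-one vector, $e_k$ for the $k$th unit vector, $\Delta^K$ for the unit simplex, $w_k$ for the $k$th column of $W$, and $\|\cdot\|$ for the Euclidean norm.

We assume that $V=W^\#H^\#$, where $W^\#\in\cW$ has rank $K$. The activations satisfy the following condition, which was introduced in~\cite{SBG} and is equivalent to a bound on the uniform pixel purity level of~\cite{Lin15}.

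\begin{definition}
Let $1\le p<\sqrt{K-1}$. A matrix $H\in\R_+^{K\times N}$ satisfies the expanded sufficiently scattered condition ($p$-SSC) if $\cone(H)$ contains
\[
\cC_p=\{h\in\R^K_+\;|\;e^Th\ge p\|h\|\}.
\]
\end{definition}

The ratio $(e^Th)^2/\|h\|^2$ is the effective number of sources active in a frame $h$. The $p$-SSC thus asks that the observed frames generate every frame in which this number is at least $p^2$. The case $p=1$ is separability. The sufficiently scattered condition (SSC) of~\cite{HSS} holds if and only if the $p$-SSC holds for some $p<\sqrt{K-1}$; see~\cite[Sec.~2.2]{BGS}. Since scaling the rows of $H^\#$ can affect these conditions~\cite[App.~A]{VG}, we impose them on the activations that go with the normalized dictionary.

\subsection{Volume penalties for NMF}

Identifiability of the determinant criterion was proved in~\cite{Lin15,Fu15} with normalized columns of $H$, in~\cite{FHS} with normalized rows of $H$, and in~\cite{LGA} with normalized columns of $W$. Barbarino, Gillis and Saha~\cite{BGS} have since proved robustness to noise under the $p$-SSC. Guarantees also exist for maximizing $\det(HH^T)$~\cite{TE,VG} and for the largest ellipsoid inscribed in the hull of the data~\cite{Lin18}. All these results use a full-dimensional volume.

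Penalties that remain informative at lower rank, such as~\eqref{eq:logdet} and the nuclear norm, were studied algorithmically and numerically in~\cite{Fu16,AG,LAG}. The guarantees above do not cover them.

\subsection{Contribution and outline of the paper}

In Section~\ref{sec:model}, we state our main result, Theorem~\ref{th:main}. Under the assumptions above and for $p>1$, a continuous penalty on $W$ that identifies every $p$-SSC mixture is constant up to nonnegative rank $\lceil p^2\rceil$, and it need not be constant at the next rank.

In Section~\ref{sec:lower}, we prove the lower bound. A single activation matrix suffices to defeat all the penalties that violate it, and no choice of $\beta$ or $\lambda$ in~\eqref{eq:model} repairs the failure.

In Section~\ref{sec:upper}, we construct penalties that attain the threshold. The key step is a monotonicity inequality for volumes of every order $r\ge p^2+1$ (Theorem~\ref{th:ineq}), whose case $r=K$ contains the determinant inequality of~\cite{FHS,LGA}. The new penalties need no assumption on the conditioning of $W^\#$.

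In Section~\ref{sec:cond}, we only require identification when $\sigma_K(W^\#)\ge s$. We prove a quantitative lower bound for all Lipschitz penalties. For fixed $F$, $K$ and $p$ and small $s$, it is attained up to a constant factor by $R_\delta$ with $\delta$ of order $s^2$.

\section{Identifiable penalties and rank-deficient dictionaries}\label{sec:model}

Section~\ref{sec:geo} introduces the volumes that we use. Section~\ref{sec:thr} defines identifiability and states the threshold.

\subsection{Geometry and volumes of order $r$}\label{sec:geo}

Let $\phi_r(M)$ be the sum of the $r$-by-$r$ principal minors of $M$, that is, the $r$th elementary symmetric polynomial of its eigenvalues. Then
\[
\det(W^TW+\delta I)=\sum_{r=0}^K\delta^{K-r}\phi_r(WW^T).
\]
The terms with $r<K$ are the ones that allow $R_\delta$ to compare rank-deficient dictionaries. We modify them by giving the columns optimal weights.

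\begin{definition}\label{def:vol}
For $2\le r\le K$, the volume of order $r$ of $W\in\R^{F\times K}$ is
\begin{align}
\vol_r(W)&=\max_{c\in\Delta^K}\phi_r\big(W\diag(c)W^T\big)\nonumber\\
&=\max_{c\in\Delta^K}\sum_{|J|=r}\det(W_J^TW_J)\prod_{k\in J}c_k,\label{eq:vol}
\end{align}
where $W_J=W(:,J)$.
\end{definition}

The second expression follows from the Cauchy--Binet formula. It shows that $\vol_r(W)>0$ if and only if $\rank(W)\ge r$, and that $\vol_r$ is Lipschitz on $\cW$. Since $\phi_r^{1/r}$ is concave on positive semidefinite matrices~\cite{ML}, evaluating $\vol_r$ is a convex optimization problem in $K$ variables. Maximizations of this type are classical in optimal design~\cite{KW}. Related lower-order criteria appear in~\cite{Nik,MS}, for subset selection problems.

Suppose that $W\in\cW$ and that $\conv(W)$ is a simplex with $r$ vertices, collected in $U\in\R^{F\times r}$. Then
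\begin{equation}\label{eq:simplex}
\vol_r(W)=r^{-r}\det(U^TU).
\end{equation}
Indeed, $W=UZ$ with $Z$ column stochastic, and the objective in~\eqref{eq:vol} equals $\det(U^TU)\det(Z\diag(c)Z^T)$. The last matrix has trace at most one, hence determinant at most $r^{-r}$. Equal weights on the vertices attain this value. On such dictionaries, $\vol_r$ is therefore a fixed multiple of the squared volume used in~\cite{LGA}, computed in the appropriate dimension.

\subsection{Identifiability and the rank threshold}\label{sec:thr}

A \emph{penalty} is a continuous function $R:\cW\to\R$ that is invariant under column permutations. Only the order of its values matters in the next definition, so $\logdet(W^TW)$ is represented by $\det(W^TW)$.

\begin{definition}\label{def:id}
A penalty $R$ is $p$-identifiable if, for every $W^\#\in\cW$ of rank $K$ and every $H^\#$ satisfying the $p$-SSC, the optimal dictionaries of
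\[
\min_{W\in\cW,\;H\ge0}R(W)\quad\text{such that}\quad WH=W^\#H^\#
\]
are exactly the column permutations of $W^\#$.
\end{definition}

Let $\cW_r$ be the set of dictionaries in $\cW$ of nonnegative rank at most $r$. Equivalently, their columns lie in the convex hull of $r$ points of $\Delta^F$.

\begin{theorem}\label{th:main}
Let $1<p<\sqrt{K-1}$ and $m=\lceil p^2\rceil$, so that $2\le m\le K-1$.
\begin{enumerate}
\item[(i)] Every $p$-identifiable penalty takes its minimum value at every point of $\cW_m$.
\item[(ii)] For every integer $r$ with $m+1\le r\le K$ and every $\delta>0$, the penalty
\begin{equation}\label{eq:new}
\det(W^TW)+\delta\vol_r(W)
\end{equation}
is $p$-identifiable.
\item[(iii)] For every integer $r$ with $p^2+1<r\le K$, there is a $p$-identifiable penalty $R$ such that $R(W')<R(W)$ whenever $\conv(W')\subsetneq\conv(W)$ and $\rank(W)\ge r$.
\end{enumerate}
\end{theorem}
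\begin{proof}
See Section~\ref{sec:lower} for (i), and Section~\ref{sec:pen} for (ii) and (iii).
\end{proof}

By~\eqref{eq:simplex}, the penalty~\eqref{eq:new} with $r=m+1$ orders the simplices with $m+1$ vertices by volume. Hence $m$ cannot be increased in~(i). For example, take $K=13$ sources and $p^2=3$. An identifiable penalty must give every segment and every triangle the same value as a point, but it can measure tetrahedra. The determinant vanishes up to rank $12$.

\section{Lower bound for continuous penalties}\label{sec:lower}

\subsection{Changes of dictionary}

As in~\cite{FHS,LGA}, we compare two factorizations through the matrix that maps one to the other. Let
\[
\cA_p=\{A\in\R^{K\times K}\,|\,e^TA=e^T,\ Ah\ge0\ \forall h\in\cC_p\}.
\]

\begin{lemma}\label{lem:red}
Let $W,W^\#\in\cW$ with $\rank(W^\#)=K$. There exist $H\ge0$ and a $p$-SSC matrix $H^\#$ with $WH=W^\#H^\#$ if and only if $W^\#=WA$ for some $A\in\cA_p$.
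\end{lemma}
\begin{proof}
The cone $\cC_p$ has nonempty interior, so a $p$-SSC matrix has rank $K$. If $WH=W^\#H^\#$, then $W$ and $W^\#$ have the same column space. Hence $W^\#=WA$ and $H=AH^\#$ for an invertible $A$. The normalization gives $e^TA=e^T$, and $AH^\#\ge0$ gives $A\in\cA_p$. Conversely, let the columns of $H^\#$ generate the polyhedral cone $\{h\ge0\,|\,Ah\ge0\}\supseteq\cC_p$, and take $H=AH^\#$.
\end{proof}

The next lemma carries the resulting inequalities over to rank-deficient dictionaries. A matrix is called positive if all its entries are.

\begin{lemma}\label{lem:ext}
Let $H^\#\ge0$ and let $R$ be a penalty. Consider the pairs $(W,A)$ with $W,WA\in\cW$, $e^TA=e^T$ and $AH^\#\ge0$. If
\begin{equation}\label{eq:mono}
R(WA)\le R(W)
\end{equation}
holds whenever $W$ and $WA$ are positive and of rank $K$, then it holds for all such pairs. In that case,
\begin{equation}\label{eq:hull}
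\conv(W')\subseteq\conv(W)\;\Longrightarrow\;R(W')\le R(W).
\end{equation}
\end{lemma}
\begin{proof}
Replacing $W$ with $(1-t)W+t\,ee^T/F$ replaces $WA$ with $(1-t)WA+t\,ee^T/F$. By continuity, we may therefore assume that $W$ and $WA$ are positive. Let
\[
W_t=(1-t)W+t\begin{bmatrix}I\\0\end{bmatrix},\qquad A_t=(1-t)A+tI.
\]
Then $e^TA_t=e^T$ and $A_tH^\#\ge0$ for $t\in[0,1]$. The top $K$-by-$K$ minor of $W_tA_t$ is a polynomial in $t$ that equals one at $t=1$. Hence $W_t$ and $W_tA_t$ are positive and of rank $K$ for all small $t>0$, and letting $t\to0$ gives~\eqref{eq:mono}. Finally, the inclusion in~\eqref{eq:hull} means that $W'=WA$ for a column-stochastic $A\ge0$.
\end{proof}

\subsection{Failure for a fixed activation matrix}

\begin{theorem}\label{th:lower}
Let $2\le r\le K$ and $H^\#\in\R_+^{K\times N}$. Assume that there is a set $J$ of $r-1$ sources such that every column of $H^\#$ has a positive entry outside $J$. Let $R$ be a penalty that exceeds $\min_{\cW}R$ at some point of $\cW_r$. Then there is a nonempty relatively open set of positive rank-$K$ dictionaries $W^\#\in\cW$ for which $V=W^\#H^\#$ has the following properties.
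\begin{enumerate}
\item[(a)] There is an exact factorization $V=W'H'$ with $W'\in\cW$, $H'\ge0$ and $R(W')<R(W^\#)$.
\item[(b)] There is $\eta>0$ such that, for all $\beta$ and all $\lambda>0$, every optimal dictionary of~\eqref{eq:model} is at distance at least $\eta$ from every column permutation of $W^\#$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that~\eqref{eq:mono} holds for all the pairs of Lemma~\ref{lem:ext}. We show that $R$ is then minimal on all of $\cW_r$.

Relabel the sources so that $J=\{1,\dots,r-1\}$. For $\epsilon>0$, define $T\in\R^{K\times K}$ by
\begin{equation}\label{eq:T}
Te_k=\begin{cases}(1+\epsilon)e_k-\epsilon e_r&\text{if }k<r,\\(e_k+e_r)/2&\text{if }k\ge r.\end{cases}
\end{equation}
We have $e^TT=e^T$. Only row $r$ of $T$ has negative entries, and for $h\ge0$,
\begin{equation}\label{eq:Trow}
(Th)_r\ge\frac12\sum_{k\ge r}h_k-\epsilon\sum_{k<r}h_k.
\end{equation}
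By the assumption on $J$, we can fix $\epsilon>0$ such that $TH^\#\ge0$.

Take any $u_1,\dots,u_r\in\Delta^F$. For $\tau\in[0,1]$, let $U(\tau)\in\cW$ have the columns
\begin{equation}\label{eq:U}
U(\tau)e_k=\begin{cases}u_r+\tau(u_k-u_r)&\text{if }k<r,\\u_r&\text{if }k\ge r.\end{cases}
\end{equation}
Then $U(\tau/(1+\epsilon))\,T=U(\tau)$. Applying~\eqref{eq:mono} $n$ times gives $R(U(1))\le R(U((1+\epsilon)^{-n}))$. Letting $n\to\infty$ and using~\eqref{eq:hull}, we obtain
\[
R(u_1e^T)\le R(U(1))\le R(u_re^T).
\]
As $u_1$ and $u_r$ are arbitrary, $R$ takes one value $R_0$ on all the matrices $ue^T$ and all the matrices $U(1)$. By~\eqref{eq:hull}, every $W\in\cW$ satisfies $R(W)\ge R(w_1e^T)=R_0$. If $W\in\cW_r$, then $\conv(W)\subseteq\conv(U(1))$ for some $u_1,\dots,u_r$, so $R(W)=R_0$. This contradicts the assumption on $R$.

By Lemma~\ref{lem:ext}, \eqref{eq:mono} therefore fails for a pair $(W',A)$ in which $W'$ and $W^\#=W'A$ are positive and of rank $K$. This gives (a) with $H'=AH^\#$. The strict inequality persists when $W^\#$ is perturbed and $W'=W^\#A^{-1}$.

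For (b), note that $V$ is positive and $D_\beta(V|W'H')=0$. Since $D_\beta\ge0$, an optimal dictionary $W$ of~\eqref{eq:model} satisfies $R(W)\le R(W')$. This inequality defines a closed set that depends on neither $\beta$ nor $\lambda$ and contains no column permutation of $W^\#$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $\rho=\sqrt{m-1}/p<1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rho}
\cC_p\subseteq\Big\{h\ge0\;\Big|\;\sum_{k<m}h_k\le\rho\,e^Th\Big\}.
\end{equation}
Let the columns of $H^\#$ be nonzero generators of the polyhedral cone on the right. Then $H^\#$ satisfies the $p$-SSC, and Theorem~\ref{th:lower} applies with $r=m$ and $J=\{1,\dots,m-1\}$.
\end{proof}

For $r=2$, the assumption of Theorem~\ref{th:lower} says that no frame is silent and that one source never plays alone. It thus covers every nonseparable activation matrix without zero columns.

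\begin{remark}[Role of the weights]
By Lemma~\ref{lem:ext} with $H^\#=I$, a $p$-identifiable penalty depends only on $\conv(W)$. Let $2\le r<K$ and $z\in\Delta^r$, and let $W$ be $[I_r,\ ze^T]$ padded with zero rows. Its hull does not depend on $z$. However, the nonzero eigenvalues of $WW^T$ are $1,\dots,1$ and $1+(K-r)\|z\|^2$. Hence $R_\delta$ is not $p$-identifiable for any $\delta>0$, even when $p=1$. For the same reason, \eqref{eq:new} loses identifiability if $\vol_r(W)$ is replaced with the unweighted term $\phi_r(WW^T)$.
\end{remark}

\section{Penalties that attain the threshold}\label{sec:upper}

\subsection{Monotonicity of the volumes of order $r$}

A matrix $A\in\cA_p$ may have negative entries, so $\conv(WA)$ need not lie in $\conv(W)$. We have just seen that it can be a dilated copy of $\conv(W)$. We now show that volumes of order $r\ge p^2+1$ nevertheless cannot increase. To measure the negative entries, let
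\[
\nu_j=\max\big(0,-\min_kA_{jk}\big),\qquad\nu(A)=\sum_{j=1}^K\nu_j.
\]

\begin{theorem}\label{th:ineq}
Let $2\le r\le K$, $1\le p\le\sqrt{r-1}$ and $\kappa=\frac1p-\frac1{\sqrt{r-1}}$. For all $X\in\R^{F\times K}$ and $A\in\cA_p$,
\[
\vol_r(XA)\le\exp\big(-r\kappa\,\nu(A)/4\big)\,\vol_r(X).
\]
\end{theorem}

We will show that if $c$ is an optimal weight vector for $XA$, then $Ac$ is a weight vector for $X$ that does at least as well. The first step uses optimality conditions of Kiefer--Wolfowitz type~\cite{KW}. Their use to compare two convex hulls is in the spirit of Ball's converse to John's theorem~\cite{Ball}. The link with scattering is the second step, where these conditions produce a family of vectors in $\cC_{\sqrt{r-1}}$.

\begin{proof}
Let $Y=XA$. We may assume that $v=\vol_r(Y)>0$. Let $c$ maximize $f(c)=\phi_r(Y\diag(c)Y^T)$ over $\Delta^K$. Multiplying $X$ on the left by an orthogonal matrix changes neither volume, so we may assume that
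\[
Y\diag(c)Y^T=\diag(\mu),\qquad\mu\in\R^F_+.
\]

\emph{Step 1: optimality conditions.}
Let $S$ be a random $r$-subset of $\{1,\dots,F\}$, drawn with probability $v^{-1}\prod_{i\in S}\mu_i$. Define
\[
g_i=\frac1v\sum_{|S'|=r-1,\;i\notin S'}\ \prod_{l\in S'}\mu_l,\qquad\pi_i=\mu_ig_i.
\]
Then $\pi_i$ is the probability that $i\in S$. Hence $0\le\pi_i\le1$ and $\sum_i\pi_i=r$. The vectors $z_k=\diag(g/r)^{1/2}y_k$ therefore satisfy
\begin{equation}\label{eq:cov}
\sum_kc_kz_kz_k^T=\frac1r\diag(\pi)\preceq\frac1rI.
\end{equation}
Differentiating the principal minors at a diagonal matrix gives
\[
\partial_kf(c)=v\sum_ig_iY_{ik}^2=rv\|z_k\|^2.
\]
At a maximizer over $\Delta^K$, the derivative $\partial_kf(c)$ is largest at every $k$ with $c_k>0$. This largest value is $rv$, by Euler's identity $\sum_kc_k\partial_kf(c)=rv$. Moreover, \eqref{eq:vol} shows that $f$ has nonnegative coefficients and degree at most one in each variable, so $c_k\partial_kf(c)\le v$. We conclude that
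\begin{equation}\label{eq:kkt}
\|z_k\|\le1\quad\text{and}\quad c_k\le1/r\qquad\text{for all }k.
\end{equation}

\emph{Step 2: use of the scattering condition.}
For a unit vector $\theta\in\R^F$, let
\[
h_k=c_k(1-\theta^Tz_k),\qquad t=\sum_kc_k\theta^Tz_k.
\]
By~\eqref{eq:kkt}, $h\ge0$. By~\eqref{eq:cov} and Jensen's inequality, $t^2\le1/r$, so $e^Th=1-t\ge1/4$. Using~\eqref{eq:cov} and~\eqref{eq:kkt} again,
\[
\|h\|^2\le\frac1r\sum_kc_k(1-\theta^Tz_k)^2\le\frac1r\Big(1-2t+\frac1r\Big).
\]
The identity
\[
(1-t)^2-\frac{r-1}{r}\Big(1-2t+\frac1r\Big)=\Big(t-\frac1r\Big)^2
\]
now gives $e^Th\ge\sqrt{r-1}\,\|h\|$. In particular, $h\in\cC_p$.

For every $k$, the vector $h+\kappa(e^Th)e_k$ also belongs to $\cC_p$, because its norm is at most $e^Th/p$ and its entries sum to at least $e^Th$. Applying $A$ to $h$ and to these vectors yields
\[
(Ah)_j\ge\kappa\nu_j\,e^Th\ge\kappa\nu_j/4\qquad\text{for all }j.
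\]
Let $d=Ac$ and $b_j=\sum_kA_{jk}c_kz_k$, so that $(Ah)_j=d_j-\theta^Tb_j$. As $\theta$ is arbitrary,
\begin{equation}\label{eq:bd}
\|b_j\|\le d_j-\kappa\nu_j/4\qquad\text{for all }j.
\end{equation}
Hence $d\ge0$. Since $e^Td=e^Tc=1$, we have $d\in\Delta^K$.

\emph{Step 3: comparison of the minors.}
Let $P$ and $Q$ be the $F$-by-$K$ matrices with columns $\sqrt{d_j}\,x_j$ and $b_j/\sqrt{d_j}$, respectively. If $d_j=0$, then $b_j=0$ and we set both columns to zero. We have $PP^T=X\diag(d)X^T$ and
\[
PQ^T=\sum_jx_jb_j^T=\sum_kc_ky_kz_k^T=\diag(\mu)\diag(g/r)^{1/2}.
\]
Thus $PQ^T$ is diagonal, and its $i$th diagonal entry has square $\mu_i\pi_i/r$. Let $q_i=\|Q(i,:)\|^2$. By~\eqref{eq:bd},
\begin{equation}\label{eq:q}
\sum_iq_i=\sum_{j:\,d_j>0}\frac{\|b_j\|^2}{d_j}\le\sum_j\|b_j\|\le1-\frac{\kappa\nu(A)}4.
\end{equation}
For an $r$-subset $S$, let $P_S=P(S,:)$ and $Q_S=Q(S,:)$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(P_SQ_S^T)^2\le\det(P_SP_S^T)\det(Q_SQ_S^T)$. With Hadamard's inequality, this becomes
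\[
\prod_{i\in S}\frac{\mu_i\pi_i}{r}\le\det(P_SP_S^T)\prod_{i\in S}q_i.
\]
In particular, $q_i>0$ whenever $\pi_i>0$. We divide by $\prod_{i\in S}q_i$, sum over the sets $S$ of positive probability, and apply Jensen's inequality:
\begin{align*}
\phi_r(PP^T)&\ge v\;\mathbb{E}\prod_{i\in S}\frac{\pi_i}{rq_i}\\
&\ge v\exp\Big(-r\sum_{i:\,\pi_i>0}\frac{\pi_i}r\log\frac{rq_i}{\pi_i}\Big).
\end{align*}
The weights $\pi_i/r$ sum to one. By concavity of the logarithm and~\eqref{eq:q}, the last sum is at most $\log\sum_iq_i\le-\kappa\nu(A)/4$. Since $\vol_r(X)\ge\phi_r(PP^T)$, the result follows.
\end{proof}

\subsection{Construction of the penalties}\label{sec:pen}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
By Lemma~\ref{lem:red}, a feasible dictionary $W$ satisfies $W^\#=WA$ with $A\in\cA_p$. Since $p^2\le m\le r-1$, Theorem~\ref{th:ineq} gives $\vol_r(W^\#)\le\vol_r(W)$. Unless $A$ is a permutation matrix, we also have $|\det A|<1$; see~\cite{LGA}, or Lemma~\ref{lem:gap} in Appendix~\ref{app:gap}. The first term of~\eqref{eq:new} is then strictly smaller at $W^\#$ than at $W$.
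\end{proof}

When $\kappa>0$, the exponential factor in Theorem~\ref{th:ineq} can absorb the growth of other measures of size. The determinant is then no longer needed.

\begin{corollary}\label{cor:psi}
Let $p\ge1$ and $p^2+1<r\le K$, and let $\kappa>0$ be as in Theorem~\ref{th:ineq}. Let $\Psi:\cW\to\R$ satisfy
\begin{equation}\label{eq:psi}
\Psi(W')\le\Psi(W)+\max_k\dist\big(w'_k,\conv(W)\big)
\end{equation}
for all $W,W'\in\cW$, and assume that $\Psi(W')<\Psi(W)$ when $\conv(W')\subsetneq\conv(W)$. Then
\[
R(W)=\vol_r(W)\exp\big(r\kappa\Psi(W)/6\big)
\]
is a $p$-identifiable penalty. Moreover, $R(W')<R(W)$ whenever $\conv(W')\subsetneq\conv(W)$ and $\rank(W)\ge r$.
\end{corollary}

\begin{proof}
By~\eqref{eq:psi}, $\Psi$ is continuous and depends only on the convex hull, so $R$ is a penalty. If $\conv(W')\subsetneq\conv(W)$, then $W'=WA$ with $A\ge0$ column stochastic. Hence $\vol_r(W')\le\vol_r(W)$ by Theorem~\ref{th:ineq}, and the last claim follows because $\vol_r(W)>0$.

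Now let $W^\#=WA$ with $A\in\cA_p$, as in Lemma~\ref{lem:red}. If $\nu(A)=0$, then $\conv(W^\#)\subseteq\conv(W)$. Either $R(W^\#)<R(W)$, or the two simplices coincide and $A$ is a permutation matrix.

Suppose that $\nu(A)>0$. Separating the positive and negative entries of the $k$th column of $A$, we can write
\[
w^\#_k=x^++\alpha(x^+-x^-),
\]
with $x^\pm\in\conv(W)$ and $0\le\alpha\le\nu(A)$. Since $\Delta^F$ has diameter $\sqrt2$, \eqref{eq:psi} gives $\Psi(W^\#)\le\Psi(W)+\sqrt2\,\nu(A)$. By Theorem~\ref{th:ineq},
\[
\frac{R(W^\#)}{R(W)}\le\exp\Big(r\kappa\nu(A)\Big(\frac{\sqrt2}6-\frac14\Big)\Big)<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Take $\Psi(W)=\mathbb{E}\max_k\theta^Tw_k$ with $\theta$ uniform on the unit sphere, which is half the mean width of $\conv(W)$. Inequality~\eqref{eq:psi} holds for each fixed $\theta$, hence on average. A proper inclusion of convex hulls makes the support function strictly smaller on an open set of directions. Thus Corollary~\ref{cor:psi} applies.
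\end{proof}

\begin{remark}[Signed dictionaries]
Suppose that the constraint $W\ge0$ is removed from $\cW$, for both the true and the competing dictionaries. The proofs of Theorem~\ref{th:main}(i) and (ii) still apply, with the positivity requirements dropped and with any $u_1,\dots,u_r$ whose entries sum to one. The columns of every normalized matrix of rank at most $r$ lie in the hull of $r$ such points. In this setting, the dictionaries at which all $p$-identifiable penalties are minimal are therefore exactly those of rank at most $\lceil p^2\rceil$.
\end{remark}

\section{Conditioning and the choice of $\delta$}\label{sec:cond}

The dictionaries $W^\#$ produced by Theorem~\ref{th:lower} may be badly conditioned. We now determine how much can be gained by excluding them. We call a penalty \emph{$(p,s)$-identifiable} if Definition~\ref{def:id} holds for all $W^\#$ whose smallest singular value satisfies $\sigma_K(W^\#)\ge s$. Its contrast below the threshold is
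\[
\osc_m(R)=\max\big(R(W)-R(W')\big),
\]
where $W,W'\in\cW$ range over the dictionaries whose convex hulls have at most $m$ vertices. Since $R$ can be rescaled, we compare this contrast with the Lipschitz constant of $R$ in the Frobenius norm.

\begin{theorem}\label{th:cond}
Let $1<p<\sqrt{K-1}$ and $m=\lceil p^2\rceil$. There are positive constants $C$, $c_0$ and $s_0$, depending only on $F$, $K$ and $p$, such that the following holds for $0<s\le s_0$.
\begin{enumerate}
\item[(i)] Every $L$-Lipschitz, $(p,s)$-identifiable penalty satisfies
\[
\osc_m(R)\le C\,L\,s\log(1/s).
\]
\item[(ii)] The penalty $R_\delta$ is $L$-Lipschitz with $L=\sqrt{K/\delta}$, and it is $(p,s)$-identifiable for $0<\delta\le c_0s^2$. For $\delta=c_0s^2$,
\[
\osc_m(R_\delta)\ge C^{-1}L\,s\log(1/s).
\]
\item[(iii)] If $R_\delta$ is $(p,s)$-identifiable and $\delta\le1$, then $\delta\le Cs^2$.
\end{enumerate}
\end{theorem}
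\begin{proof}
See Appendix~\ref{app:cond}.
\end{proof}

Below the threshold, no penalty therefore improves on the contrast-to-Lipschitz ratio of a well-tuned $R_\delta$ by more than a constant factor. The tuning has a cost. In~\cite{LGA}, the condition number of $W^TW+\delta I$ is bounded by $1+K/\delta$, and the experiments use $\delta=1$. By (iii), a uniform guarantee with $\delta\le1$ forces this bound to be at least of order $s^{-2}$.

\section{Conclusion and Perspectives}

For noiseless mixtures with a normalized full-rank dictionary and $1<p<\sqrt{K-1}$, we have shown that $\lceil p^2\rceil+1$ is the smallest nonnegative rank at which a continuous $p$-identifiable penalty can be nonconstant. The volumes $\vol_r$ yield identifiable penalties from that rank on. For hulls with fewer vertices, contrast is only possible under a conditioning assumption, and we have determined its optimal order in fixed dimensions.

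These results concern global optima, and they leave several questions open.
\begin{itemize}
\item Must a $p$-identifiable penalty on $\cW$ be minimal at the dictionaries whose rank is at most $\lceil p^2\rceil$ but whose nonnegative rank is larger?
\item Does Theorem~\ref{th:main}(iii) extend to $r=p^2+1$ when $p^2$ is an integer?
\item How do the penalties~\eqref{eq:new} behave under noise, and do they admit multiplicative updates for~\eqref{eq:model}?
\end{itemize}

\appendix

\subsection{A quantitative determinant inequality}\label{app:gap}

The next lemma refines the argument of~\cite{FHS,LGA} based on Hadamard's inequality. We use the following description of the dual cone~\cite[Sec.~2.1]{BGS}: with $q=\sqrt{K-p^2}$,
\[
\cC_p^*=\{b\in\R^K\;|\;e^Tb\ge q\|b\|\}+\R^K_+.
\]

\begin{lemma}\label{lem:gap}
Let $1\le p<\sqrt{K-1}$. There is $c_1>0$, depending only on $K$ and $p$, such that every $A\in\cA_p$ satisfies
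\[
|\det A|\le\exp(-c_1\|A-\Pi\|_F)
\]
for some permutation matrix $\Pi$.
\end{lemma}

\begin{proof}
Write the $j$th row of $A$ as $a_j=b_j+n_j$, with $e^Tb_j\ge q\|b_j\|$ and $n_j\ge0$. Note that $q>1$ and
\[
\|n_j\|\le\sqrt{\|n_j\|_\infty\,e^Tn_j}\le\tfrac12\big(\|n_j\|_\infty+e^Tn_j\big).
\]
Therefore
\[
e^Ta_j-\|a_j\|\ge(q-1)\|b_j\|+\tfrac12\big(e^Tn_j-\|n_j\|_\infty\big).
\]
The left-hand sides sum to $\gamma=K-\sum_j\|a_j\|\ge0$. Keeping only a largest entry of each $n_j$ thus gives a matrix $A'$ with at most one nonzero entry per row and $\|A-A'\|_F=O(\gamma)$.

The column sums of $A'$ are $1+O(\gamma)$. If $\gamma$ is below a small constant, each column of $A'$ has a nonzero entry, hence exactly one. Then $\|A-\Pi\|_F=O(\gamma)$ for a permutation matrix $\Pi$. For larger $\gamma$, the same bound holds because $\|A\|_F\le K$. Finally,
\[
|\det A|\le\prod_j\|a_j\|\le\prod_j\exp(\|a_j\|-1)=\exp(-\gamma).\qedhere
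\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:cond}}\label{app:cond}

Implied constants depend only on $F$, $K$ and $p$, and $s$ is assumed small. We first prove an approximate form of~\eqref{eq:mono}.

\begin{lemma}\label{lem:step}
Let $R$ be $L$-Lipschitz and $(p,s)$-identifiable. Let $A\in\cA_p$ be invertible, and assume that the columns of $A^{-1}$ have $\ell_1$ norm at most $3$. If $W,WA\in\cW$, then
\[
R(WA)\le R(W)+O(Ls).
\]
\end{lemma}

\begin{proof}
Let $\eta=3\sqrt F\,s$, $t=3F\eta$ and $\bar Y=(1-t)WA+t\,ee^T/F$. The matrix $\bar Y$ maps $e^\perp\subset\R^K$ into $e^\perp\subset\R^F$. Take a singular value decomposition $\sum_{i=1}^{K-1}\sigma_ia_ib_i^T$ of this restriction, with both orthonormal families orthogonal to $e$. Set
\[
E=\sum_{i=1}^{K-1}a_ib_i^T,\qquad Y=\bar Y+\eta E.
\]
The entries of $E$ and $EA^{-1}$ are at most $3$ in absolute value, and their columns sum to zero. Hence $Y$ and
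\[
YA^{-1}=(1-t)W+t\,ee^T/F+\eta EA^{-1}
\]
belong to $\cW$. They are within $O(s)$ of $WA$ and $W$, respectively.

To bound $\sigma_K(Y)$, write $x\in\R^K$ as $x=(e^Tx)e/K+z$ with $z\perp e$. We have $|e^Tx|=|e^TYx|\le\sqrt F\|Yx\|$ and $\|Ye/K\|\le1$. Therefore
\[
\eta\|z\|\le\|Yz\|\le(1+\sqrt F)\|Yx\|.
\]
It follows that $\|x\|\le3\sqrt F\|Yx\|/\eta$, that is, $\sigma_K(Y)\ge s$. Lemma~\ref{lem:red} and $(p,s)$-identifiability give $R(Y)\le R(YA^{-1})$, and the Lipschitz bound concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cond}(i)]
Let $\epsilon=(1-\rho)/2$ with $\rho$ as in~\eqref{eq:rho}, and let $T$ be the matrix~\eqref{eq:T} with $r=m$. By~\eqref{eq:Trow} and~\eqref{eq:rho}, $T\in\cA_p$. Let $n=\lceil\log(1/s)/\log(1+\epsilon)\rceil$, so that $2^{-n}\le(1+\epsilon)^{-n}\le s$. We write $a\lesssim b$ for $a\le b+O(Ls\log(1/s))$.

Let $\conv(W)$ have at most $m$ vertices. Permute the columns of $W$ so that the first $m$, denoted $u_1,\dots,u_m$, include all the vertices. Define $U(\tau)$ by~\eqref{eq:U} with $r=m$. We claim that
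\begin{equation}\label{eq:chain}
R(u_1e^T)\lesssim R(W)\lesssim R(U(1))\lesssim R(u_me^T).
\end{equation}
Each inequality follows from $n$ applications of Lemma~\ref{lem:step} and one application of the Lipschitz bound.
\begin{itemize}
\item For the first, take $A=(I+e_1e^T)/2$, whose inverse is $2I-e_1e^T$. Then $WA^n$ is within $O(s)$ of $u_1e^T$.
\item For the second, write $w_k=Wz_k$ for $k>m$, where $z_k\in\Delta^K$ is supported on the first $m$ indices. Let $Ae_k=e_k$ for $k\le m$, and $Ae_k=(e_k+z_k)/2$ for $k>m$. The corresponding columns of $A^{-1}$ are $e_k$ and $2e_k-z_k$. Then $U(1)A^n$ is within $O(s)$ of $W$.
\item For the third, use $U(1)=U((1+\epsilon)^{-n})\,T^n$. The columns of $T^{-1}$ are $(e_k+\epsilon e_m)/(1+\epsilon)$ for $k<m$, and $2e_k-e_m$ for $k\ge m$. The matrix $U((1+\epsilon)^{-n})$ is within $O(s)$ of $u_me^T$.
\end{itemize}
In all three cases, the intermediate products belong to $\cW$.

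Any two points of $\Delta^F$ can serve as $u_1$ and $u_m$ in~\eqref{eq:chain}. Hence $R(ue^T)\lesssim R(u'e^T)$ for all $u,u'\in\Delta^F$. Combining this with~\eqref{eq:chain} for two dictionaries $W$ and $W'$ gives $R(W)\lesssim R(W')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cond}(ii) and (iii)]
The gradient of $R_\delta$ is $2W(W^TW+\delta I)^{-1}$. Its singular values are $2\sigma_i/(\sigma_i^2+\delta)\le\delta^{-1/2}$, where $\sigma_i=\sigma_i(W)$. This gives the Lipschitz constant.

Let $W^\#=WA$ with $A\in\cA_p$ and $G=(W^\#)^TW^\#\succeq s^2I$. Since $W^TW+\delta I=A^{-T}(G+\delta A^TA)A^{-1}$,
\begin{align*}
R_\delta(W)-R_\delta(W^\#)={}&-2\log|\det A|\\
&+\logdet(G+\delta A^TA)\\
&-\logdet(G+\delta I).
\end{align*}
On the convex set $\{M\succeq s^2I\}$, the function $\logdet$ is $\sqrt K s^{-2}$-Lipschitz. Let $\Pi$ be as in Lemma~\ref{lem:gap}. Since $\|A\|_F\le K$, we have $\|A^TA-I\|_F\le(K+1)\|A-\Pi\|_F$. The difference above is therefore at least
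\[
\big(2c_1-\sqrt K(K+1)\,\delta s^{-2}\big)\|A-\Pi\|_F.
\]
This proves $(p,s)$-identifiability for $\delta\le c_0s^2$, with $c_0=c_1/(\sqrt K(K+1))$.

Next, compare the dictionaries $[e_1,e_2,\dots,e_2]$ and $[e_1,\dots,e_1]$. The nonzero eigenvalues of their Gram matrices are $\{1,K-1\}$ and $\{K\}$, respectively. For $\delta\le1$, this gives
\[
\osc_m(R_\delta)\ge\log\Big(1+\frac{K-1}{\delta(K+\delta)}\Big)\ge\log\Big(1+\frac1{2\delta}\Big).
\]
For $\delta=c_0s^2$, the right-hand side has order $\log(1/s)$ and $Ls$ is constant. This completes (ii).

For (iii), let $\psi(x)=x(1+\log(1/x))$, which is increasing on $(0,1]$. The last display and part~(i) give $\psi(\sqrt\delta)\le C'\psi(s)$ for a constant $C'$. For small $s$, we have $\psi(2C's)>C'\psi(s)$. Hence $\sqrt\delta\le2C's$.
\end{proof}

\end{document}
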